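# CERTIFYING SHARED FEATURE RANKINGS: OPTIMAL LOCAL INFLUENCE INFERENCE WITHOUT PARAMETER IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LION model explains a binary outcome through a distance-weighted neighborhood and returns one ranking of $G$ features. Its existing guarantee is asymptotic, and requires fixed $G$, independent neighborhoods, an identified parameter, and a global likelihood maximizer. We prove a finite-sample guarantee that needs none of these. Our procedure screens the likelihood with linear tests and can be computed by polynomially many convex programs. With high probability it certifies no false comparison, whatever the design. If exchanging two unequally ranked features moves the label probability by an average margin of at least $\mu$, it recovers the whole ranking, including ties, from $\widetilde O(\mu^{-2})$ neighborhoods. For a class of designs with dependent or one-hot features, we prove matching lower bounds for every design in the class. Under the original assumptions, the screened estimator equals the maximum-likelihood estimator with probability tending to one. As $G$ grows, however, maximum likelihood can still fail with $\sqrt G/\log G$ times as much data as screening needs.

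## 1 INTRODUCTION

A tissue study may record hundreds of genes around each cell and ask which of them matter most for a local outcome. Anonymous (2027) formalized this question as Local Influence Inference and introduced LION, which combines a distance kernel, a softmax normalizer, and a shared vector of feature scores.

Their Theorem 1 treats a fixed number of features and i.i.d. neighborhoods, called bags. It uses three assumptions:

- **(A1)** The true conditional law determines the entire reduced parameter.
- **(A2)** The parameter set is compact, the truth is interior, and the largest distance and feature magnitude in a bag have finite second moments.
- **(A3)** The Fisher information is nonsingular.

Under (A1)–(A2), the global maximum-likelihood estimator (MLE) is consistent and eventually orders all unequal scores correctly. Adding (A3) gives asymptotic normality and pointwise Wald intervals.

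That theorem gives no sample size and does not recover ties. Its assumptions also exclude common designs: (A1) fails for one-hot cell types, equidistant neighbors, and constant scores, and overlapping neighborhoods are dependent.

We start from a property of the ranking that does not involve the other parameters. Exchanging two feature values within an instance moves the prediction in a direction determined by the order of their scores, for every distance decay and every temperature. We turn this property into tests that use neither matched pairs of observations nor knowledge of the bag distribution. Our contributions are:

- We strengthen the LION theorem to a finite-sample result for growing $G$, overlapping bags, and unidentified parameters, while retaining its asymptotic conclusions (Theorem 1).
- We determine the optimal sample size in terms of the number of features, the effective bag size, and the score gap (Theorem 2).
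- We show that the MLE can miss the rate of Theorem 1 by a polynomial factor (Theorem 3).

## 2 RELATED WORK

**Likelihood confidence sets.** Theorem 1 of Anonymous (2027) is the closest result and, to our knowledge, the only earlier one for this model. For linear logistic regression with $I\ge G\ge3$, Chardon et al. (2026) show that the worst-case likelihood-ratio quantile has order $G\log(eI/G)+\log(1/\delta)$, without bounding the coefficients. Inverting such a bound costs a factor $G$ for each comparison. Our Theorem 1(b) is a nonlinear counterpart, proved by the classical Hellinger argument (Wong & Shen, 1995). The main advance is Theorem 1(c), which removes this factor from the leading term.

**Rankings and weak identification.** Mogstad et al. (2024) derive confidence sets for ranks from confidence sets for differences. Neykov et al. (2016) recover signed supports in Gaussian single-index models. Andrews & Cheng (2012) develop fixed-dimensional asymptotics under weak identification, and Andresen & Spokoiny (2014) exhibit failures of profile likelihood when $G^2/I$ is not small. Our counterexample occurs even though $G^2/I\to0$.

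**Tests from convex optimization.** We borrow the idea of optimizing a linear test from Goldenshluger et al. (2015). From Hirshberg & Wager (2021) we borrow the idea of choosing weights around a pilot fit and comparing them with unknown population weights. These works treat convex hypotheses and continuous linear functionals, respectively. Here the hypotheses are nonconvex and the numerical contrast may be unidentified. Monotonicity under exchanges is classical (Hollander et al., 1977). We also use self-concordance of the logistic loss (Bach, 2010), offset localization (Liang et al., 2015), and the coloring argument of Janson (2004).

## 3 PROBLEM FORMULATION: CERTIFYING A SHARED RANKING

**Definition 1 (LION model).** *For a bag $B=\{(\mathbf x_j,d_j)\}_{j=1}^n$ with $\mathbf x_j\in\mathbb R^G$, $G\ge2$, and $d_j\ge0$, let*

$$w_j(a)=\frac{\exp(-e^ad_j)}{\sum_k\exp(-e^ad_k)},\qquad E_{jg}(b)=\frac{\exp(e^bx_{jg})}{\sum_h\exp(e^bx_{jh})},\qquad \mathbf z(B;a,b)=\sum_jw_j(a)\mathbf E_j(b).$$

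*For $\theta=(a,b,\mathbf v)$, set $\eta_\theta=\mathbf z^\top\mathbf v$ and $p_\theta=\sigma(\eta_\theta)$, where $\sigma$ is the sigmoid. Given bags $B_1,\dots,B_I$, the labels $y_i$ are independent Bernoulli variables with means $p^*(B_i)=p_{\theta^*}(B_i)$.*

In the notation of Anonymous (2027), $\mathbf v=e^\alpha\mathbf S+\beta\mathbf 1=\mathbf D+\widetilde\beta\mathbf 1$. Thus $\theta$ is a linear reparameterization of their reduced parameter, and $\mathbf v$ has the same ranking as their scores $\mathbf S$.

**Parameter set.** The truth lies in a known set $\Theta\subseteq\overline\Theta=U\times[-R,R]^G$. Here $R\ge1$ and $U$ is a product of two intervals, possibly all of $\mathbb R^2$. We fix $V\ge1$ and assume that one of the following two conditions holds for all bags:

$$2(1+\log n)(1+\log G)\le V,\qquad\text{or}\qquad \sup_{(a,b)\in U}\Big\{2e^a\max_jd_j+2e^b\max_j\|\mathbf x_j\|_\infty\Big\}\le V.\tag{V}$$

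The first condition restricts only the bag size.

**Sampling.** A sample from $P$ has *overlap number* $\chi$ if each bag has law $P$ and the indices split into $\chi$ fixed classes, each consisting of mutually independent bags. Independent sampling has $\chi=1$. Congruent windows in a stationary, independently marked Poisson process have this dependence structure if each window meets at most $\chi-1$ others. The procedure does not use $\chi$.

**Ranking target.** Call $(g,h)$ *strict* if $v_g^*>v_h^*$. We want to certify $g\succ h$ for all strict pairs and no others. Doing so also recovers the ties.

**Notation.** We take $I=2m$, fix $\delta\in(0,1)$, and put

$$L=\log(3GRIV/\delta).$$

Note that $GL>4$. The subsets of $\Theta$ and $\overline\Theta$ on which $v_g\le v_h$ are $\Theta_{gh}$ and $\overline\Theta_{gh}$. The log-likelihood is $\ell$, and $\Lambda(\theta)=\sup_\Theta\ell-\ell(\theta)$. Inner products run over the second half of the sample: $\langle c,p_\theta\rangle=\sum_{i>m}c_ip_\theta(B_i)$. Unless stated otherwise, $C$ denotes an absolute constant.

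## 4 SCREENED MAXIMUM LIKELIHOOD

### 4.1 Construction

The two nonlinear parameters admit a small grid, even when their range is unbounded.

**Lemma 1 (Grid).** *For any law $\mathsf Q$ on bags satisfying (V), the set $U$ splits into at most $(3RIV)^2$ rectangles $U'$, each satisfying*

$$\int\sup_{u,u'\in U'}\|\mathbf z(B;u)-\mathbf z(B;u')\|_1\,d\mathsf Q(B)\le\frac1{RI}.$$

Each optimization in the following three steps may have additive error at most $4$.

**Pilot fit.** Let $\widetilde\theta$ maximize the log-likelihood of the first $m$ labels over $\Theta$. Using the Bernoulli Kullback–Leibler divergence, define

$$K(\theta)=\sum_{i>m}\mathrm{KL}\big(p_{\widetilde\theta}(B_i)\,\|\,p_\theta(B_i)\big).$$

**Test weights.** Apply Lemma 1 to the empirical law of the $I$ bags. Cover $[0,2R]$ by at most $3RI$ closed subintervals of length at most $1/I$. For each ordered pair $g\ne h$, rectangle $U'$, and subinterval $J$, let

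$$A=\{\theta\in\overline\Theta:(a,b)\in U',\ v_g-v_h\in J\},$$

and maximize over $c\in[-1,1]^m$ the function

$$\Phi(c)=\inf_{\theta'\in A}\{K(\theta')+\langle c,p_{\theta'}\rangle\}+\inf_{\theta\in\overline\Theta_{gh}}\{K(\theta)-\langle c,p_\theta\rangle\}-4\sqrt L\,\|c\|_2.$$

Let $\mathcal W$ consist of the resulting vectors and the zero vector. It does not depend on the last $m$ labels.

**Certification.** Define

$$\Psi(\theta)=\Lambda(\theta)+\max_{c\in\mathcal W}\big\{\langle c,y-p_\theta\rangle-2\sqrt L\,\|c\|_2\big\}.$$

Certify $g\succ h$ if the computed value of $\inf_{\Theta_{gh}}\Psi$ exceeds $7GL$.

The associated confidence set is $\mathcal C=\{\theta\in\Theta:\Psi(\theta)\le6GL\}$. Every point of $\mathcal C$ agrees with every certified comparison. When $\Theta$ is compact and $\mathcal C$ is nonempty, the *screened MLE* $\widehat\theta$ maximizes $\ell$ over $\mathcal C$.

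### 4.2 Computation

Suppose $\Theta=\overline\Theta$, and replace $(a,b)$ by a representative of its rectangle. This moves the vector of sample logits by at most $1$ in $\ell_1$. Each objective is $5/4$-Lipschitz in that norm, and each step contains at most two optimizations over $\theta$. The rounding error is therefore at most $5/2$.

Let $\psi(t)=\log(1+e^t)$. Since $|\sigma''|\le\sigma'=\psi''$, the function $\psi+c_i\sigma$ is convex whenever $|c_i|\le1$. For fixed $(a,b)$, both inner objectives in $\Phi$ are thus convex in $\mathbf v$, and so is $\Psi$. The function $\Phi$ is concave, and approximate inner minimizers give approximate supergradients.

Projected subgradient methods solve these problems to total error $1$. The number of real operations is polynomial in $I,G,R,V,L$ and the number of instances. Constructing the grid additionally requires solving $O(RIV)$ monotone scalar equations.

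## 5 THEORETICAL ANALYSIS

### 5.1 Exchange Matchings

Let $\mathsf h(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$, and define

$$\rho_\theta(B)=\mathsf h(p_\theta(B),p^*(B)),\qquad H(\theta)=\mathbb E_P\,\rho_\theta,\qquad \kappa_{gh}=\inf_{\Theta_{gh}}H.$$

For compact $\Theta$, continuity shows that $\kappa_{gh}>0$ exactly when every parameter producing the true law has $v_g>v_h$. The next definition gives a sufficient condition that involves only the design.

**Definition 2 (Exchange matching).** *Consider pairs $(B,B')$ in which $B'$ is obtained from $B$ by exchanging coordinates $g,h$ in a nonempty set of instances, all with $x_{jg}>x_{jh}$. A matching for $(g,h)$ is a nonzero measure $\nu$ on such pairs whose marginals satisfy $\nu_1+\nu_2\le P$. Its weight function, margin, and spread are*

$$\omega=\frac{d(\nu_1-\nu_2)}{dP}\in[-1,1],\qquad \mu=\int\big(p^*(B)-p^*(B')\big)\,d\nu,\qquad s=(\mathbb E_P\,\omega^2)^{1/2}.$$

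For example, let $P'$ be the law obtained by exchanging $g,h$ in the first instance. Restrict $\min(P,P')$ to $\{x_{1g}>x_{1h}\}$ and pair each bag with its exchange. This is a matching whenever it is nonzero. It covers features with a positive joint density, counts with full support, and one-hot types with full support. No condition on the distances is needed.

**Lemma 2 (Exchange inequalities).** *Suppose that a strict pair $(g,h)$ has a matching.*

*(i) Every $\theta$ with $v_g\le v_h$ satisfies $\mathbb E[\omega p_\theta]\le0$.*

*(ii) Every $\theta=(a^*,b^*,\mathbf v)$ with $v_g-v_h=v_g^*-v_h^*$ satisfies $\mathbb E[\omega p_\theta]\ge\mu/2-2H(\theta)$.*

*(iii) With $\mathbf z$ evaluated at $(a^*,b^*)$, we have $0<\mu\le\frac R2\min(\mathbb Ez_g,\mathbb Ez_h)$ and $\kappa_{gh}\ge\mu^2/s^2$.*

### 5.2 Ranking Recovery and Inference

**Theorem 1 (Ranking recovery without parameter identification).** *There is an absolute constant $C$ such that the following statements hold.*

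**(a) Validity.** *For any fixed bags satisfying (V), with probability at least $1-\delta$, the set $\mathcal C$ contains $\theta^*$ and every certified comparison is true.*

*For (b) and (c), let the bags be a sample from $P$ with overlap number $\chi$, satisfying (V) almost surely. Fix any matching for each strict pair that has one. With probability at least $1-\delta$, the conclusions of (a), (b), and (c) hold together.*

**(b) General designs.** *Every strict pair with $I\kappa_{gh}\ge C\chi GL$ is certified.*

**(c) Fast recovery.** *Every strict pair whose matching satisfies*

$$I\ge CL\left(\frac{s^2}{\mu^2}+\frac{\chi RG}{\mu}\right)\tag{1}$$

*is certified. In particular, if every strict pair has margin at least $\mu$ and*

$$I\ge2C\chi R^2L/\mu^2,\tag{2}$$

*then $g\succ h$ is certified if and only if $v_g^*>v_h^*$.*

**(d) The classical regime.** *Let $G$ and $\delta$ be fixed, let the bags be i.i.d., and assume (A1)–(A2). Take $U$ bounded and $V=I$. Then $\widehat\theta\to\theta^*$ in probability, and the certified relation equals the true strict order with probability tending to one. Under (A3) as well, $\widehat\theta$ is a global MLE with probability tending to one. It therefore has the same normal limit and Wald intervals.*

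**Why the fast rate holds.** A matching supplies one weight function that separates the truth from all wrongly ordered models. The procedure does not know this function, but its optimized weights perform at least as well in $\Phi$. Label noise then has to be controlled in only polynomially many directions. The dimension of the model enters through squared prediction error, which produces the second term of (1).

**Identification in practice.** Part (b) gives consistency under the weakest possible separation condition. Call a procedure *valid* if its probability of certifying a false comparison is at most $\delta$ under every $\theta\in\Theta$. For i.i.d. bags, the total variation distance between the samples under $\theta$ and $\theta^*$ is at most $\sqrt{IH(\theta)}$. Every valid procedure therefore satisfies

$$\Pr\nolimits_{\theta^*}(g\succ h\text{ is certified})\le\delta+\sqrt{I\kappa_{gh}}.\tag{3}$$

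Projecting $\mathcal C$ also gives simultaneous finite-sample intervals for all contrasts $D_g-D_h=v_g-v_h$, whether or not they are identified.

### 5.3 Optimal Sample Size

Suppose that the instance features are i.i.d. from an unknown law $F$ on $[0,1]^G$, independently of bag size and distances. Assume that each transposition of two coordinates maps $F$ to a measure bounded by $\Gamma F$. This allows one-hot types whose frequencies are within a factor $\Gamma$. It also allows any density that changes by at most a factor $\sqrt\Gamma$ when one coordinate changes. Define

$$n_{\rm eff}=\Big(\mathbb E\sum_jw_j(a^*)^2\Big)^{-1},\qquad \tau^2=\mathbb E_F(x_1-x_2)^2,\qquad M=\frac{G^2n_{\rm eff}}{\tau^2},$$

and assume $\tau>0$.

**Theorem 2 (Matching bounds for every design in the class).** *Let $\Theta=\overline\Theta$ and assume (V). There is a constant $C_1$, depending only on $\Gamma,R,b^*$, with the following properties.*

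**(a) Upper bound.** *With probability at least $1-\delta$, screening certifies no false comparison and certifies all pairs with $v_g^*-v_h^*\ge\Delta>0$, provided that*

$$I\ge C_1(1+\chi\Delta)\,ML/\Delta^2.$$

**(b) Each comparison.** *Suppose that $\chi=1$, $\|\mathbf v^*\|_\infty\le R/3$, and $v_g^*-v_h^*=\Delta>0$. Any valid procedure certifies $g\succ h$ with probability at most $\delta+C_1\Delta\sqrt{I/M}$.*

**(c) The whole ranking.** *Suppose that $\chi=1$, $G\ge16$, $0<\Delta\le1$, and $I\le M\log G/(C_1\Delta^2)$. Any estimator of the set of strict pairs fails with probability at least $1/2$ for some score vector whose nonzero gaps all equal $\Delta$.*

*Both lower bounds hold even if $P,a^*,b^*$ are known.*

**Interpretation.** When $M,V,1/\Delta,1/\delta$ are at most polynomial in $G$, the optimal number of independent bags is

$$I\asymp\frac{G^2\,n_{\rm eff}\log G}{\tau^2\Delta^2}.$$

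Not knowing the decay, temperature, or feature distribution costs only a constant factor. The same is true of overlap as long as $\chi\le1/\Delta$.

### 5.4 Maximum Likelihood: A Slower Estimator

**Theorem 3 (A polynomial gap).** *Along odd $G\to\infty$, there are correctly specified i.i.d. models with one-hot features, bags of size at most two, and compact $\Theta=U\times[-1,1]^G$, in which every strict pair has margin at least $\mu\asymp G^{-5}$ and:*

*(a) Screening recovers the exact ranking with probability at least $1-1/G$ whenever $I\ge C\mu^{-2}\log G$.*

*(b) If $I\mu^2\to\infty$ and $I\mu^2=O(\sqrt G)$, every global MLE reverses a strict pair with probability bounded away from zero.*

**Why the MLE fails.** Many features with no signal each contribute noise to the profile likelihood of the decay parameter. Together they produce fluctuations of order $\sqrt G$, enough to select a wrong decay. Fitting the scores at that decay then reverses a pair. Each model in the construction satisfies (A1)–(A3) after the one-hot reduction of Anonymous (2027, Appendix D.4), so those assumptions do not prevent the failure.

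## 6 CONCLUSION

A shared ranking can be certified even when the LION parameter is unidentified. Screening gives finite-sample validity, exact recovery of ties, and guarantees for overlapping neighborhoods. It attains the optimal sample size on the designs of Section 5.3. It agrees with maximum likelihood in the classical regime and can need polynomially less data outside it.

## REFERENCES

Andreas Andresen and Vladimir Spokoiny. Critical dimension in profile semiparametric estimation. *Electronic Journal of Statistics*, 8(2), 2014.

Donald W. K. Andrews and Xu Cheng. Estimation and inference with weak, semi-strong, and strong identification. *Econometrica*, 80(5), 2012.

Anonymous. Local influence inference: Learning shared feature rankings from spatial neighborhoods. Submission to *ICLR*, 2027.

Francis Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

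Hugo Chardon, Reese Pathak, and Nikita Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

Alexander Goldenshluger, Anatoli Juditsky, and Arkadi Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9(2), 2015.

David A. Hirshberg and Stefan Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49(6), 2021.

Myles Hollander, Frank Proschan, and Jayaram Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*, 5(4), 1977.

Svante Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3), 2004.

Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

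Magne Mogstad, Joseph P. Romano, Azeem M. Shaikh, and Daniel Wilhelm. Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Review of Economic Studies*, 91(1), 2024.

Matey Neykov, Qian Lin, and Jun S. Liu. Signed support recovery for single index models in high-dimensions. *Annals of Mathematical Sciences and Applications*, 1(2), 2016.

Wing Hung Wong and Xiaotong Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23(2), 1995.

## A LIMITATIONS

We retain correct specification and a known bound on the scores. Bags may overlap, but labels must be independent given the bags. We do not claim that the factor $G$ in Theorem 1(b), the second term of (1), or the dependence on $R$ and $\chi$ is optimal. The algorithm has a large polynomial cost, and we have not evaluated it experimentally.

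## B PROOF OF THEOREM 1

### B.1 The grid

*Proof of Lemma 1.* For $\mathbf x\in\mathbb R^k$ and $t>0$, let $\mathbf q(t)=\mathrm{softmax}(t\mathbf x)$. Its largest entry $q_{\max}(t)\in[1/k,1]$ is nondecreasing, and each ratio $q_l(t)/q_{\max}(t)$ is nonincreasing. For $t<t'$, it follows that $\mathbf q(t)\ge\mathbf q(t')\,q_{\max}(t)/q_{\max}(t')$ coordinatewise. Hence

$$\|\mathbf q(t)-\mathbf q(t')\|_1\le2\Big(1-\frac{q_{\max}(t)}{q_{\max}(t')}\Big)\le2\log\frac{q_{\max}(t')}{q_{\max}(t)}.$$

Sort the instances by increasing distance, so that $w_j(a)\le1/j$ for all $a$. Then

$$\|\mathbf z(B;a,b)-\mathbf z(B;a',b')\|_1\le|\phi_1(a)-\phi_1(a')|+|\phi_2(b)-\phi_2(b')|,\tag{4}$$

where $\phi_1(a)=2\log w_1(a)$ and $\phi_2(b)=2\sum_jj^{-1}\log\max_gE_{jg}(b)$. These functions are nondecreasing. Their ranges have lengths at most $2\log n$ and $2(1+\log n)\log G$.

Since $\|d\mathbf q/dt\|_1\le2\|\mathbf x\|_\infty$, inequality (4) also holds with $\phi_1(a)=2e^a\max_jd_j$ and $\phi_2(b)=2e^b\max_j\|\mathbf x_j\|_\infty$. Under (V), one of these two choices has ranges of length at most $V$.

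Normalize both functions to take values in $[0,V]$ and average them over $\mathsf Q$. Split each axis into at most $\lceil2RIV\rceil\le3RIV$ intervals on which the corresponding average varies by at most $1/(2RI)$. By monotonicity, the average oscillation on an interval equals the oscillation of the average. Now apply (4). ∎

We also split $[-R,R]^G$ into cubes of side at most $1/I$. Because $|\eta_\theta-\eta_{\theta'}|\le R\|\mathbf z-\mathbf z'\|_1+\|\mathbf v-\mathbf v'\|_\infty$, this partitions $\overline\Theta$ into at most $e^{(G+2)L}$ cells, each satisfying

$$\int\sup_{\theta,\theta'\in\text{cell}}|\eta_\theta-\eta_{\theta'}|\,d\mathsf Q\le2/I.\tag{5}$$

### B.2 Exchange inequalities

The function $\sqrt{\mathsf h}$ is a metric, and $\rho_\theta$ is $1$-Lipschitz in $\eta_\theta$. For probabilities with logits in $[-R,R]$,

$$(p-q)^2\le\mathsf h(p,q)\le\mathrm{KL}(p\|q)\le CR\,\mathsf h(p,q).\tag{6}$$

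The first two inequalities are standard. The last follows from $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$, since both likelihood ratios are at most $e^{2R}$.

*Proof of Lemma 2.* Let $\mathcal J$ be the set of exchanged instances. An exchange leaves each softmax denominator unchanged, so

$$\eta_\theta(B)-\eta_\theta(B')=(v_g-v_h)\gamma,\qquad \gamma=\sum_{j\in\mathcal J}w_j(a)\big(E_{jg}(b)-E_{jh}(b)\big)>0.$$

Since $\mathbb E[\omega p_\theta]=\int(p_\theta(B)-p_\theta(B'))\,d\nu$, this proves (i) and $\mu>0$.

In (ii), the logit difference $t=\eta_\theta(B)-\eta_\theta(B')>0$ is the same for $\theta$ and $\theta^*$. Write

$$p_\theta(B)-p_\theta(B')=(1-e^{-t})Z_\theta^2,\qquad Z_\theta=\sqrt{p_\theta(B)\,(1-p_\theta(B'))}.$$

We have $|Z_\theta-Z_{\theta^*}|\le\sqrt{\rho_\theta(B)}+\sqrt{\rho_\theta(B')}$. Therefore

$$Z_\theta^2\ge\tfrac12Z_{\theta^*}^2-(Z_\theta-Z_{\theta^*})^2\ge\tfrac12Z_{\theta^*}^2-2\rho_\theta(B)-2\rho_\theta(B').$$

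Multiplying by $1-e^{-t}\in(0,1)$, integrating, and using $\nu_1+\nu_2\le P$ gives (ii).

For (iii), note that $\gamma=z_g(B)-z_g(B')=z_h(B')-z_h(B)$. Thus $\int\gamma\,d\nu\le\min(\mathbb Ez_g,\mathbb Ez_h)$. The upper bound on $\mu$ follows from $\sigma'\le1/4$ and $v_g^*-v_h^*\le2R$. Finally, for $\theta\in\Theta_{gh}$, part (i), Cauchy–Schwarz, and (6) give $\mu\le\mathbb E[\omega(p^*-p_\theta)]\le s\sqrt{H(\theta)}$. ∎

### B.3 Label noise and validity

**Lemma 3.** *Condition on bags satisfying (V). With probability at least $1-3e^{-L}$,*

$$\ell_{\mathcal I}(\theta)-\ell_{\mathcal I}(\theta^*)+\sum_{i\in\mathcal I}\rho_\theta(B_i)\le6GL\qquad\text{for all }\theta\in\overline\Theta,\tag{7}$$

*both for $\mathcal I=\{1,\dots,m\}$ and for $\mathcal I=\{1,\dots,I\}$, and*

$$|\langle c,y-p^*\rangle|\le\sqrt{2L}\,\|c\|_2\qquad\text{for all }c\in\mathcal W.\tag{8}$$

*Here $\ell_{\mathcal I}$ is the log-likelihood of the labels indexed by $\mathcal I$.*

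*Proof.* The square root of the likelihood ratio for label $i$ has mean $1-\rho_\theta(B_i)/2\le e^{-\rho_\theta(B_i)/2}$. For fixed $\theta$, Markov's inequality shows that the left side of (7) exceeds $2(G+3)L$ with probability at most $e^{-(G+3)L}$.

Take a union bound over one point in each cell of (5), with $\mathsf Q$ the empirical law. The log-likelihood and $\rho_\theta$ are both $1$-Lipschitz in each logit, so moving within a cell adds at most $4$. Since $2(G+3)L+4\le6GL$, each version of (7) fails with probability at most $e^{-L}$.

Now condition also on the first $m$ labels, which fixes $\mathcal W$. By Hoeffding's inequality, (8) fails for a given $c$ with probability at most $2e^{-4L}$. There are at most $G^2(3RIV)^3\le e^{3L}/2$ such vectors. ∎

*Proof of Theorem 1(a).* On this event, (7) gives $\Lambda(\theta^*)\le6GL$, and (8) gives $\Psi(\theta^*)=\Lambda(\theta^*)$. Thus $\theta^*\in\mathcal C$. If $v_g^*\le v_h^*$, the computed infimum over $\Theta_{gh}$ is at most $6GL+4<7GL$, so $g\succ h$ is not certified. ∎

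### B.4 Overlapping bags

**Lemma 4.** *In the setting of Theorem 1(b,c), the following bounds hold with probability at least $1-e^{-L}$. For all $\theta\in\overline\Theta$,*

$$\Big|\sum_{i\in\mathcal I}f_\theta(B_i)-m\,\mathbb Ef_\theta\Big|\le\frac m2H(\theta)+C\chi GL.\tag{9}$$

*Here either $f_\theta=\rho_\theta$ and $\mathcal I$ is either half of the sample, or $f_\theta=\omega(p_\theta-p^*)$ for any of the fixed matchings and $\mathcal I$ is the second half. Each fixed matching also satisfies*

$$\sum_{i>m}\omega(B_i)^2\le2ms^2+3\chi L.\tag{10}$$

*Proof.* Suppose that $\mathbb Ee^{X(B)}\le e^t$. Hölder's inequality over the $\chi$ classes gives $\mathbb E\exp(\chi^{-1}\sum_{i\in\mathcal I}X(B_i))\le e^{mt/\chi}$. Hence

$$\Pr\Big(\sum_{i\in\mathcal I}X(B_i)>mt+\chi x\Big)\le e^{-x}.\tag{11}$$

Both choices of $f_\theta$ satisfy $|f_\theta|\le2$ and $\mathbb Ef_\theta^2\le2H(\theta)$. For either sign, put

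$$X_\theta=\pm\tfrac14(f_\theta-\mathbb Ef_\theta)-\tfrac18H(\theta).$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{X_\theta}\le1$.

Use the cells of (5) with $\mathsf Q=P$. The variables $X_\theta$ are uniformly bounded, and $f_\theta,\rho_\theta$ are $1$-Lipschitz in the logit. Comparing with one point of the cell therefore gives $\mathbb E\exp(\sup_{\rm cell}X_\theta)\le1+C/I$. Apply (11) with $t=C/I$ and $x=(G+5)L$, and sum over the cells. Each one-sided version of (9) fails with probability at most $e^{-3L}$.

For (10), use $\mathbb Ee^{\omega^2}\le e^{2s^2}$ and (11) with $x=3L$. There are at most $3G^2$ events in total, and $3G^2e^{-3L}\le e^{-L}$. ∎

### B.5 Recovery

We work on the events of Lemmas 3 and 4, which together have probability at least $1-4e^{-L}\ge1-\delta$. Write $Q=\chi GL$.

*Proof of Theorem 1(b).* If $g\succ h$ is not certified, there is $\theta^\circ\in\Theta_{gh}$ with $\Psi(\theta^\circ)\le8GL$. Since $0\in\mathcal W$, we also have $\Lambda(\theta^\circ)\le8GL$. Then (7) gives $\sum_i\rho_{\theta^\circ}(B_i)\le14GL$, and (9) gives

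$$mH(\theta^\circ)\le CQ.\tag{12}$$

This contradicts the hypothesis of (b) when its constant is large enough. ∎

*Proof of Theorem 1(c).* Fix a strict pair and its matching. Choose a set $A$ in the construction that contains $\theta^*$. Let $\Phi$ be its objective and $\widehat c\in\mathcal W$ its computed maximizer.

**Step 1: the pilot.** By (7), $\sum_{i\le m}\rho_{\widetilde\theta}(B_i)\le7GL$. Applying (9) on the first half and then on the second gives $\sum_{i>m}\rho_{\widetilde\theta}(B_i)\le CQ$. The triangle inequality gives

$$\tfrac12\rho_\theta-\rho_{\widetilde\theta}\le\mathsf h(p_{\widetilde\theta},p_\theta)\le2\rho_\theta+2\rho_{\widetilde\theta}.$$

Together with (6) and (9), this shows that for all $\theta\in\overline\Theta$,

$$\frac m4H(\theta)-CQ\le K(\theta)\le CR\,\big(mH(\theta)+Q\big).\tag{13}$$

**Step 2: the matching supplies good weights.** Set $c_i=\omega(B_i)/10$. Take any $\theta'\in A$ and $\theta\in\overline\Theta_{gh}$. The gap $v_g'-v_h'$ is within $1/I$ of the true gap. We can therefore move these two coordinates by at most $1/I$, staying in $[-R,R]$, to obtain $\mathbf v''$ with exactly the true gap.

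Put $\theta''=(a^*,b^*,\mathbf v'')$. By Lemma 1, $\sum_i|\eta_{\theta'}(B_i)-\eta_{\theta''}(B_i)|\le2$. Replacing $\theta'$ by $\theta''$ thus changes the first objective in $\Phi$ by at most $5/2$.

Apply (9) to $\theta''$ and $\theta$, and then Lemma 2(i,ii):

$$\begin{aligned}10\,\langle c,p_{\theta''}-p_\theta\rangle&\ge m\,\mathbb E[\omega(p_{\theta''}-p_\theta)]-\frac m2\big(H(\theta'')+H(\theta)\big)-CQ\\&\ge\frac{m\mu}2-\frac{5m}2\big(H(\theta'')+H(\theta)\big)-CQ.\end{aligned}$$

Divide by $10$ and add $K(\theta'')+K(\theta)$. The lower bound in (13) cancels both Hellinger terms. Taking the two infima and using (10), we obtain

$$\Phi(\widehat c)\ge\Phi(c)-4\ge\frac{m\mu}{20}-Cs\sqrt{mL}-CQ.\tag{14}$$

**Step 3: good weights exclude every wrong order.** Suppose that $g\succ h$ is not certified, and take $\theta^\circ$ as in the proof of (b). Since $\Psi(\theta^\circ)\le8GL$ and $\Lambda(\theta^\circ)\ge0$,

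$$\langle\widehat c,y-p_{\theta^\circ}\rangle\le8GL+2\sqrt L\,\|\widehat c\|_2.$$

Adding (8) gives $\langle\widehat c,p^*-p_{\theta^\circ}\rangle-4\sqrt L\|\widehat c\|_2\le8GL$. Evaluate the infima in $\Phi$ at $\theta^*$ and $\theta^\circ$. By (12) and (13),

$$\Phi(\widehat c)\le8GL+K(\theta^*)+K(\theta^\circ)\le CRQ.$$

Combining this with (14) gives $m\mu\le C(s\sqrt{mL}+\chi RGL)$. This contradicts (1) when its constant is large enough.

**Step 4: the whole ranking.** If all scores tie, part (a) suffices. Otherwise every feature belongs to a strict pair, and some feature $k$ has $\mathbb Ez_k\le1/G$. By Lemma 2(iii), the common lower bound on the margins satisfies $\mu\le R/(2G)$. Hence $\chi RG/\mu\le\chi R^2/(2\mu^2)$. Since $s\le1$, condition (2) implies (1) for every strict pair. ∎

### B.6 The classical regime

*Proof of Theorem 1(d).* Let $Y(B)=1+\max_jd_j+\max_j\|\mathbf x_j\|_\infty$. By (A2), $\mathbb EY^2<\infty$, so $\max_iY(B_i)=o_p(I)$. The second condition in (V) therefore holds with $V=I$ with probability tending to one. The output may be defined arbitrarily when it fails or when $\mathcal C$ is empty. Since $L\to\infty$, the event of Lemma 3 also has probability tending to one.

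On this event $\theta^*\in\mathcal C$, and every $\theta\in\Theta$ with $\Psi(\theta)\le8GL$ satisfies $I^{-1}\sum_i\rho_\theta(B_i)\le14GL/I\to0$. The functions $\rho_\theta$ are bounded and continuous on the compact set $\Theta$, so their averages converge uniformly to $H$. By (A1), $H$ vanishes only at $\theta^*$. The set $\{\Psi\le8GL\}$ thus shrinks to $\theta^*$ in probability. This proves consistency and exact certification.

Under (A3), Theorem 1 of Anonymous (2027) gives $\|\theta^{\rm ML}-\theta^*\|=O_p(I^{-1/2})$ for a global MLE. By (4), the logit of $B$ is Lipschitz on the bounded set $\overline\Theta$, with constant proportional to $Y(B)$. Hence $\sum_i(p_{\theta^{\rm ML}}(B_i)-p^*(B_i))^2=O_p(1)$. By (8) and Cauchy–Schwarz, simultaneously for all $c\in\mathcal W$,

$$\langle c,y-p_{\theta^{\rm ML}}\rangle\le\big(\sqrt{2L}+O_p(1)\big)\|c\|_2.$$

With probability tending to one, the right side is at most $2\sqrt L\|c\|_2$, so $\Psi(\theta^{\rm ML})=0$. Then $\theta^{\rm ML}\in\mathcal C$, and every likelihood maximizer over $\mathcal C$ is a global MLE. ∎

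## C PROOF OF THEOREM 2

Constants in this appendix may depend on $\Gamma,R,b^*$. Weights and normalizers are evaluated at $(a^*,b^*)$.

Put $\tau_{gh}^2=\mathbb E_F(x_g-x_h)^2$. At most two transpositions take $\{g,h\}$ to $\{1,2\}$, so $\Gamma^{-2}\tau^2\le\tau_{gh}^2\le\Gamma^2\tau^2$. With $t=e^{b^*}$, the softmax denominator lies in $[G,Ge^t]$. The mean value theorem gives

$$\frac{te^{-t}}G|x_{jg}-x_{jh}|\le|E_{jg}-E_{jh}|\le\frac{te^t}G|x_{jg}-x_{jh}|.\tag{15}$$

### C.1 The upper bound

Let $F'$ be the image of $F$ under exchanging $g,h$, and put $q=\min(1,dF'/dF)$. The exchange is an involution, so $F\le\Gamma F'$ and $q\ge1/\Gamma$. The measure $qF=\min(F,F')$ is invariant under the exchange.

Define $\nu$ by drawing $B\sim P$ and, for each $j$, assigning mass $w_j(x_{jg}-x_{jh})_+q(\mathbf x_j)$ to the pair obtained by exchanging $g,h$ in instance $j$. By invariance of $qF$,

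$$\frac{d(\nu_1+\nu_2)}{dP}=\sum_jw_j|x_{jg}-x_{jh}|\,q(\mathbf x_j)\le1,\qquad \omega=\sum_jw_j(x_{jg}-x_{jh})\,q(\mathbf x_j).$$

Thus $\nu$ is a matching. Given the size and distances, the terms of $\omega$ are independent and centered, so $s^2\le\tau_{gh}^2/n_{\rm eff}$. For a pair with gap at least $\Delta$, inequality (15) gives

$$\mu\ge\sigma'(R)\,\Delta\,\frac{te^{-t}}{Gn_{\rm eff}}\,\mathbb E_F\big[(x_g-x_h)_+^2\,q\big]\ge\frac{\sigma'(R)\,te^{-t}}{2\Gamma}\cdot\frac{\Delta\tau_{gh}^2}{Gn_{\rm eff}}.$$

Consequently $s^2/\mu^2\le CM/\Delta^2$ and $G/\mu\le CM/\Delta$. Part (a) follows from Theorem 1(c).

### C.2 The lower bounds

We use $\mathrm{KL}(\sigma(\eta)\|\sigma(\eta'))\le(\eta-\eta')^2/8$. Independence of the instances also gives $\mathrm{Var}(\mathbf u^\top\mathbf z)=\mathrm{Var}(\mathbf u^\top\mathbf E_1)/n_{\rm eff}$ for every fixed $\mathbf u$.

For (b), keep $a^*,b^*$ and set

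$$\mathbf v=\mathbf v^*-\Delta(\mathbf e_g-\mathbf e_h)+\Delta\,\mathbb E(z_g-z_h)\,\mathbf 1.$$

This exchanges the two scores and shifts all scores by at most $\Delta\le2R/3$. The resulting parameter therefore lies in $\Theta_{gh}$. By (6) and (15),

$$\kappa_{gh}\le\frac{\Delta^2}8\mathrm{Var}(z_g-z_h)\le\frac{C\Delta^2}M.$$

Now apply (3).

For (c), take $\mathbf v^{(k)}=\Delta(\mathbf e_k-(\mathbb Ez_k)\mathbf 1)$ for $k=1,\dots,G$. These vectors lie in $[-1,1]^G$ and have distinct sets of strict pairs. Since $E_{1k}-1/G=G^{-1}\sum_h(E_{1k}-E_{1h})$, inequality (15) gives $\mathrm{Var}(z_k)\le C/M$.

Each sample law thus has divergence at most $CI\Delta^2/M$ from the law with $\mathbf v=0$. This also bounds the mutual information between a uniform index $k$ and the data. By Fano's inequality, the average error probability is at least

$$1-\frac{CI\Delta^2/M+\log2}{\log G}.$$

For $G\ge16$ and $C_1$ large enough, this is at least $1/2$. ∎

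## D PROOF OF THEOREM 3

### D.1 Construction

Let $G=2r+3$ with $r$ large. Write $[k]$ for the bag containing only $\mathbf e_k$, at distance $0$. Write $[k,k']$ for the bag containing $\mathbf e_k$ at distance $0$ and $\mathbf e_{k'}$ at distance $1$.

Split features $2,\dots,G$ into pairs, called blocks $0,\dots,r$, with block $0$ equal to $(2,3)$. Each block $(k,k')$ contributes the bags $[k],[k'],[k,k']$. The bag $[1]$ and the three bags of block $0$ each have probability $1/8$. The other $3r$ bags each have probability $1/(6r)$.

The logit of $[k]$ is

$$T_k=\bar v+\lambda(b)(v_k-\bar v),\qquad \lambda(b)=\frac{e^{e^b}-1}{e^{e^b}+G-1}>0,$$

where $\bar v$ is the mean score. Thus $\mathbf T$ and $\mathbf v$ have the same ranking. The logit of $[k,k']$ is $wT_k+(1-w)T_{k'}$, with $w=\sigma(e^a)$.

Choose $U$ so that $w\in[0.6,0.9]$ and $b\in[-1,1]$. Since $1/\lambda(0)\le G$, every $\mathbf T$ with $\|\mathbf T\|_\infty\le1/(3G)$ is attainable at $b=0$. Set

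$$w^*=0.7,\qquad b^*=0,\qquad \Delta=r^{-5},\qquad \mathbf T^*=\Delta\,(r+1,\ r,\ r+50,\ 0,\dots,0).$$

The singletons identify $\mathbf T$, and the logit of $[2,3]$ is affine in $w$ with nonzero slope. The truth is interior, so (A1)–(A3) hold in the coordinates $(a,\mathbf T)$.

For a strict pair $(g,h)$, match $[g]$ with $[h]$, using the smaller of their two probabilities. The sigmoid has slope at least $1/5$ on the relevant range. Pairs within $\{1,2,3\}$ therefore have margin at least $\Delta/40$. All other strict pairs have margin at least $(6r)^{-1}r\Delta/5=\Delta/30$. Take $\mu=\Delta/40$. Part (a) follows from (2) with $R=\chi=1$, $\delta=1/G$, and $V=O(\log G)$.

For (b), we may assume that $I\Delta^2\to\infty$ and $I\Delta^2\le A_0\sqrt r$ for a constant $A_0>0$. In particular, $I\ge r^{10}$ eventually.

### D.2 Reduction to least squares

Index the $3r+4$ possible bags by $\alpha$, with probabilities $\pi_\alpha$ and observed counts $N_\alpha$. Put

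$$t_\alpha=\frac{N_\alpha}{I\pi_\alpha},\qquad \xi_\alpha=\frac2{\sqrt{N_\alpha}}\sum_{i:B_i=\alpha}(y_i-p^*_\alpha),\qquad \zeta_\alpha=\frac{\sqrt{I\pi_\alpha}}2(\eta_\alpha-\eta_\alpha^*).$$

Since $\sum_\alpha\mathrm{Var}(t_\alpha)=O(r^2/I)$, we have $\max_\alpha|t_\alpha-1|=O_p(r^{-4})$. In particular, all counts are positive with probability tending to one. Given the counts, the $\xi_\alpha$ are independent and centered with variance at most $1$. Hence $\|\xi\|_2=O_p(\sqrt r)$.

Taylor's theorem gives, for intermediate logits $\bar\eta_\alpha\in[-1,1]$,

$$\ell(\theta)-\ell(\theta^*)=\sum_\alpha\big(\sqrt{t_\alpha}\,\xi_\alpha\zeta_\alpha-2t_\alpha\sigma'(\bar\eta_\alpha)\zeta_\alpha^2\big).$$

This quantity is nonnegative at an MLE, whose vector $\widehat\zeta$ therefore has norm $O_p(\sqrt r)$.

On the ball $\|\zeta\|_2\le r$, all logits have magnitude at most $r^{-3}$ for large $r$. The corresponding $\mathbf T$ is then attainable, and $4\sigma'(\bar\eta_\alpha)=1+O(r^{-6})$. Uniformly on this ball,

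$$\ell(\theta)-\ell(\theta^*)=\tfrac12\|\xi\|_2^2-\tfrac12\|\zeta-\xi\|_2^2+o_p(1).\tag{16}$$

For fixed $w$, the vector $\zeta$ ranges over an affine space $\mathcal A_w$ as $\mathbf T$ ranges over $\mathbb R^G$. Define

$$q_w=\sqrt{1+w^2+(1-w)^2},\qquad \mathbf n_w=\frac{(w,\,1-w,\,-1)}{q_w},\qquad \beta_w=\sqrt{\frac I{32}}\;\frac{50\Delta(w-w^*)}{q_w}.$$

Write $\zeta^{(l)}$ for the three coordinates of block $l$. Then $\mathcal A_w$ is given by $\mathbf n_w^\top\zeta^{(0)}=\beta_w$ and $\mathbf n_w^\top\zeta^{(l)}=0$ for $l\ge1$. The coordinate of $[1]$ is free.

The projection $\Pi_w\xi$ onto $\mathcal A_w$ has norm at most $\|\xi\|_2+|\beta_w|=O_p(\sqrt r)$, uniformly in $w$. With probability tending to one, all these projections are attainable and covered by (16). Put $S(w)=\|\xi-\Pi_w\xi\|_2^2$. Optimality of the MLE and Pythagoras' theorem give

$$S(\widehat w)\le\min_wS(w)+o_p(1),\qquad \|\widehat\zeta-\Pi_{\widehat w}\xi\|_2=o_p(1).\tag{17}$$

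### D.3 Noise selects the wrong decay

We have

$$S(w)=(\mathbf n_w^\top\xi^{(0)}-\beta_w)^2+r+\sqrt r\;\mathbf n_w^\top W_r\mathbf n_w,\qquad W_r=\frac1{\sqrt r}\sum_{l=1}^r\big(\xi^{(l)}\xi^{(l)\top}-\mathrm{Id}_3\big).$$

Since $\beta_w^2\le\frac{25}8A_0\sqrt r$, the first term is at most $7A_0\sqrt r$ for all $w$, with probability tending to one.

Given the counts, the coordinates of $\xi^{(l)}$ for $l\ge1$ are independent normalized sums of Rademacher variables, with uniformly bounded eighth moments. The six distinct entries of $\xi^{(l)}\xi^{(l)\top}-\mathrm{Id}_3$ are centered and uncorrelated. Their variances are $2-2/N_\alpha$ on the diagonal and $1$ off it. By Lyapunov's central limit theorem, $W_r$ converges in law to a Gaussian matrix with full support among symmetric $3\times3$ matrices.

By compactness, there is $\epsilon>0$ such that $1-(\mathbf n_w^\top\mathbf n_{0.9})^2\ge\epsilon$ for all $w\in[0.6,0.8]$. Let

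$$W_0=-\epsilon^{-1}(7A_0+3)\,\mathbf n_{0.9}\mathbf n_{0.9}^\top.$$

The event $\|W_r-W_0\|_{\rm op}<1$ has probability bounded away from zero for large $r$. On this event, apart from a set of vanishing probability, $S(w)-S(0.9)\ge\sqrt r$ for all $w\le0.8$. By (17), $\widehat w>0.8$ with probability bounded away from zero.

Finally, block $0$ of $\Pi_w\xi$ equals $\beta_w\mathbf n_w+O_p(1)$, uniformly in $w$, and its coordinate at $[1]$ is $O_p(1)$. Undoing the scaling in (17) gives

$$\widehat T_1=T_1^*+O_p(I^{-1/2}),\qquad \widehat T_2=T_2^*+\frac{50\Delta\,\widehat w(\widehat w-0.7)}{q_{\widehat w}^2}+O_p(I^{-1/2}).$$

When $\widehat w>0.8$, the fraction is at least $2\Delta$, because $q_{\widehat w}^2\le2$. We also have $T_1^*-T_2^*=\Delta$ and $I^{-1/2}=o(\Delta)$. Hence $\widehat T_2>\widehat T_1$ with probability bounded away from zero, which reverses the strict pair $(1,2)$. ∎
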